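# Pseudoconcave Vector Functions: the Cost of One Efficient Point and of the Whole Frontier

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the complexity of maximizing an $L$-Lipschitz function with values in $\Re^m$, with accuracy $\varepsilon$, over a compact convex set of radius $R$ in $\Re^n$. The function is assumed to be pseudoconcave, in the sense of Cambini and Martein, on an open convex set containing all points within $\varepsilon/L$ of the feasible set. Put $\kappa=LR/\varepsilon$. For every closed convex pointed cone with nonempty interior, an $\varepsilon$-efficient point can be found with $O(\min\{\kappa^2,n\log^2\kappa\})$ first order queries, although the level sets need not be convex. If the critical points form a null set, a randomized method approximates the whole efficient frontier with $2^{O(m\kappa^2)}$ queries, whatever the number of variables, and with $O(\kappa^4)$ queries if $m=2$. For the Paretian cone and $m\ge3$, we prove that $2^{\Omega(\min\{n,\kappa^2\})}$ queries are needed just to maximize the first criterion, even for smooth functions with a null critical set. Thus, for this cone, fixed $m\ge3$ and $n\ge\kappa^2$, the frontier of functions with a null critical set costs $2^{\Theta(\kappa^2)}$ queries.

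**Keywords** Vector Optimization, Generalized Concavity, Oracle Complexity, Efficient Frontier.

**AMS - 2020 Math. Subj. Class.** 90C26, 90C29, 90C60

**JEL Class. Syst.** C61, C63

## 1 Introduction

Scalar pseudoconcavity is useful for two reasons: an optimal point can be recognized from first order conditions, and it can be computed as cheaply as in the concave case.

R. Cambini and Martein [8] proposed the $(C^*,\mathrm{Int}(C))$-pseudoconcave functions of [5] as the class in which multiobjective optimization keeps the properties of the scalar case. For recognizing efficient points this is well established [4,8,15]. For computing them it is far from clear. As [8] points out, the upper level sets of these functions need not be convex, so the scalar methods do not apply to their components or to the usual scalarizations.

The algorithmic literature covers other situations. For convex criteria there are convergence rates [10] and methods which approximate the frontier [18]. For quasiconvex criteria there are convergence theorems [3]. For general smooth criteria the bounds concern only approximate criticality [10,21]. To our knowledge, no bound on the cost of global efficiency was known for the class of [8].

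In this paper we find out how much of the scalar tractability survives. Let $\kappa=LR/\varepsilon$, under the Lipschitz and domain assumptions of Section 2.

i) *One efficient point is easy.* For every ordering cone and every number of criteria, $O(\min\{\kappa^2,n\log^2\kappa\})$ queries suffice (Theorem 4). For polynomial criteria on a polytope, with the Paretian cone, the problem is solvable in polynomial time (Corollary 1).

ii) *The frontier has a dimension-free cost.* If almost every point is noncritical, the frontier can be approximated with $2^{O(m\kappa^2)}$ queries, and with $O(\kappa^4)$ queries when $m=2$ (Theorems 5 and 6).

iii) *From three criteria on, the exponential is unavoidable.* For the Paretian cone and $m\ge3$, every method needs $2^{\Omega(\min\{n,\kappa^2\})}$ queries to approximate the frontier, or even to maximize one criterion (Theorem 8).

The upper bounds are proved for the largest of the classes in [8], and the lower bound for the smallest. In particular, efficient points are cheap in a class where the standard scalarizations are exponentially hard (Corollary 4).

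## 2 Definitions and preliminary results

Throughout the paper the data satisfy the following assumptions:

i) $C\subset\Re^m$ is a closed convex pointed cone, $e\in\mathrm{Int}(C)$, and $C^+$ is the positive polar of $C$. We write $a\preceq b$ for $b-a\in C$ and $a\prec b$ for $b-a\in\mathrm{Int}(C)$.

ii) $X\subset\Re^n$ is compact and convex, and lies within Euclidean distance $R$ of a given point $x_0\in X$.

iii) $L,\varepsilon>0$, $\rho=\varepsilon/L$, and $\kappa=R/\rho\ge2$.

iv) $A$ is an open convex set containing all points at distance at most $\rho$ from $X$. The function $f:A\to\Re^m$ is differentiable, and $f(x)\preceq f(y)+L\|x-y\|e$ for all $x,y\in A$.

For the Paretian cone $C=\Re^m_+$ we take $e=(1,\dots,1)$, so that the last condition says that each $f_i$ is $L$-Lipschitz. The Euclidean projection onto $X$ is denoted by $\Pi_X$.

**Definition 1** ([5,8]). Let $C^*$ be a cone with $\mathrm{Int}(C)\subseteq C^*\subseteq C$. The function $f$ is *$(C^*,\mathrm{Int}(C))$-pseudoconcave* if, for all distinct $x,y\in A$,
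$$f(y)\in f(x)+C^*\quad\Longrightarrow\quad J_f(x)(y-x)\succ0 .$$

The choice $C^*=C$ gives the smallest of these classes. The choice $C^*=\mathrm{Int}(C)$ gives the largest, whose members we simply call *pseudoconcave*.

**Definition 2.** A point $x\in A$ is *critical* if $\alpha^TJ_f(x)=0$ for some $\alpha\in C^+\setminus\{0\}$. The function $f$ is *nondegenerate* if its critical points form a set of Lebesgue measure zero.

By separation, $x$ is noncritical exactly when $J_f(x)d\succ0$ for some $d$.

**Definition 3.** A point $x\in X$ is *$\varepsilon$-efficient* if no $w\in X$ satisfies $f(w)\succ f(x)+\varepsilon e$. A finite set $S\subseteq X$ is an *$\varepsilon$-frontier* if for every $w\in X$ there is $x\in S$ with $f(w)\preceq f(x)+\varepsilon e$.

The second notion is the additive form of the approximate Pareto sets of [20].

A method knows all the data except $f$. A *query* at $x\in A$ returns $f(x)$ and $J_f(x)$. The cost of a method is its number of queries, and every point of its output must be queried.

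Our methods rest on a partial converse of Definition 1. It is a Minty type form of the pseudomonotonicity of the Jacobian (cf. [7]).

**Theorem 1.** *Let $f$ be pseudoconcave and $x,y\in A$. If $J_f(y)(y-x)\succ0$, then $f(y)\succ f(x)$.*

*Proof.* Put $\phi(t)=f(x+t(y-x))$. Since $\phi'(1)\succ0$, we have $\phi(t)\prec\phi(1)$ for $t<1$ close to $1$. Let $a\in[0,1)$ be the least number such that this holds on $(a,1)$. Pseudoconcavity gives $\phi'(t)\succ0$ on $(a,1)$. By the mean value theorem, $\alpha^T(\phi(1)-\phi(a))>0$ for every $\alpha\in C^+\setminus\{0\}$, that is, $\phi(a)\prec\phi(1)$. By continuity this forces $a=0$. ∎

It follows that a noncritical point dominates a whole affine section of $A$, of codimension at most $m$.

**Theorem 2.** *Let $f$ be pseudoconcave and let $y\in A$ be noncritical. If $w\in A$ and $J_f(y)(w-y)=0$, then $f(w)\preceq f(y)$.*

*Proof.* Choose $d$ with $J_f(y)d\succ0$. For small $t>0$, Theorem 1 gives $f(w-td)\prec f(y)$. Now let $t\to0$. ∎

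For the lower bounds we need the regularized maximum [9, Ch. I, Lemma 5.18]. Fix a smooth even probability density $\chi$ supported in $[-1,1]$. For any number $k$ of arguments, put
$$\mu(t_1,\dots,t_k)=\int\max_i(t_i+s_i)\prod_i\chi(s_i)\,ds,\qquad \nu(t)=-\mu(-t).$$
The following properties are immediate from the formula:

i) $\mu$ is $C^\infty$ and convex, and its partial derivatives are nonnegative with sum $1$;

ii) $\max_i t_i\le\mu(t)\le\max_it_i+1$, and $\mu(t_1)=t_1$;

iii) if $t_j\le\max_it_i-2$, then $\partial_j\mu(t)=0$, and $t_j$ can be deleted without changing the value.

By i), $\mu$ applied to strictly convex functions gives a strictly convex function. The regularized minimum $\nu$ has the mirror properties.

## 3 Pseudoconcavity and Efficient Points

In the scalar case, the gradient at any trial point $y$ gives a half-space, bounded at $y$, which contains all points better than both $y$ and the best point $x$ found so far. Subgradient and cutting plane methods need nothing more [16,19].

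In the vector case $f(x)$ and $f(y)$ may be incomparable, and then a cut computed at $y$ need not preserve the points which dominate $x$. We therefore move from $x$ towards $y$ as long as the direction is improving, and compute the cut where it ceases to be so. This cut passes through $y$ and is valid for the new best point.

Searches along a segment are used for related purposes in [14,23]. Cutting plane methods for other nonconvex problems are given in [1,17], where the cuts preserve a solution fixed in advance. Here the preserved set is determined only at the end of the run.

**Theorem 3.** *Let $f$ be pseudoconcave, $x,y\in X$ and $z\in[x,y]$. Suppose that $\|z-x\|\le\rho/2$ and $J_f(z)(y-x)\notin\mathrm{Int}(C)$. Choose $\alpha\in C^+\setminus\{0\}$ with $\alpha^TJ_f(z)(y-x)\le0$, and put $s=J_f(z)^T\alpha$. Then:*

i) *$s^T(w-y)>0$ for every $w\in A$ with $f(w)\succ f(x)+\frac\varepsilon2e$;*

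ii) *$s^T(w-y)>\frac\rho2\|s\|$ for every $w\in X$ with $f(w)\succ f(x)+\varepsilon e$.*

*In particular, $x$ is $\varepsilon$-efficient if $s=0$.*

*Proof.* i) We have $f(w)\succ f(z)$, so $s^T(w-z)>0$ by pseudoconcavity. Also $s^T(y-z)\le0$, because $y-z$ is a nonnegative multiple of $y-x$. Subtracting gives the claim.

ii) By i), $s\ne0$. Apply i) to the point $w-\frac\rho2\,s/\|s\|\in A$. ∎

**Theorem 4.** *Let $f$ be pseudoconcave. An $\varepsilon$-efficient point $x$ with $f(x)\succeq f(x_0)$ can be found deterministically with either of the following costs, for every $m$ and $C$:*

i) *at most $2\lceil4\kappa^2\rceil$ queries;*

ii) *$O(n\log^2\kappa)$ queries, with an absolute constant.*

*Proof.* i) Put $h=\rho/2$ and $N=\lceil4\kappa^2\rceil$, and start with $x=y=x_0$. At each step query the point $z\in[x,y]$ at distance $\min\{h,\|y-x\|\}$ from $x$, and do one of two things.

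- *Advance.* If $J_f(z)(y-x)\succ0$, replace $x$ by $z$.
- *Cut.* Otherwise take $s$ as in Theorem 3. If $s=0$, return $x$. If $s\neq 0$, replace $y$ by $\Pi_X(y+hs/\|s\|)$.

Return $x$ after the $N$-th cut.

By Theorem 1, each advance increases $f(x)$. The integer $\lceil\|y-x\|/h\rceil$ starts at $0$, falls by one at each advance, and rises by at most one at each cut. So there are at most $N$ advances and at most $2N$ queries.

Suppose that $N$ cuts were made and that some $w\in X$ satisfies $f(w)\succ f(x)+\varepsilon e$ for the final $x$. The same relation then holds for every earlier $x$. By Theorem 3 ii), each cut gives
$$\big\|\Pi_X(y+hs/\|s\|)-w\big\|^2\le\|y-w\|^2-2h\,\frac{s^T(w-y)}{\|s\|}+h^2<\|y-w\|^2-h^2. \tag{1}$$
This is impossible, since $\|x_0-w\|^2\le R^2\le Nh^2$.

ii) We first describe a search on a segment $[x,y]\subseteq X$. Call a point $z$ of it *ascending* if $J_f(z)(y-x)\succ0$. If $y$ is ascending, put $x'=z=y$. Otherwise start from $x'=x$, $z=y$, and bisect $\lceil\log_24\kappa\rceil$ times: the midpoint replaces $x'$ if it is ascending, and replaces $z$ if it is not. In both cases $f(x')\succeq f(x)$ by Theorem 1, and Theorem 3 applies to $x',y,z$.

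Now start with $x=x_0$ and $Y=X$, and measure volumes in the affine hull of $X$. In each round let $y$ be the centre of gravity of $Y$, perform the search, replace $x$ by $x'$, and take $s$ from Theorem 3. If $s^T(\cdot-y)$ vanishes on $X$, then $x$ is $\varepsilon$-efficient and we stop. Otherwise replace $Y$ by $\{w\in Y:s^T(w-y)\ge0\}$. By Grünbaum's theorem [12], such a cut through the centre of gravity leaves at most $2/3$ of the volume. After $\lceil2n\log_24\kappa\rceil$ rounds,
$$\mathrm{vol}(Y)<(4\kappa)^{-n}\,\mathrm{vol}(X).$$

Suppose that $w\in X$ and $f(w)\succ f(x)+\varepsilon e$ for the final $x$. Every point of
$$X_w=w+\tfrac1{4\kappa}(X-w)\subseteq X$$
is within $\rho/2$ of $w$, so it survives all the cuts by Theorem 3 i). But $\mathrm{vol}(X_w)\ge(4\kappa)^{-n}\mathrm{vol}(X)$, a contradiction. ∎

Note that the proof of ii) uses pseudoconcavity and the Lipschitz condition only on $X$. This gives a result in the Turing model.

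**Corollary 1.** *Let $C=\Re^m_+$ and let $X$ be a full-dimensional polytope given by rational inequalities. Let $f$ be a polynomial map with rational coefficients and degrees written in unary, which is pseudoconcave on an open convex set containing $X$. Given rational $x_0\in X$ and $\varepsilon>0$, an $\varepsilon$-efficient point $x$ with $f(x)\succeq f(x_0)$ can be computed in time polynomial in the input length, with $\varepsilon$ written in binary.*

*Proof.* From the input we can compute $R$, a Lipschitz constant $L$ on $X$, and a number $0<\tau<(4\kappa)^{-n}\mathrm{vol}(X)$, all of polynomial length.

We use the central-cut ellipsoid method [11, Theorem 3.2.1]. It generates polynomially many centres, with polynomially many binary digits. If it receives at each centre a cut valid for a closed convex subset of the initial ball, it encloses that subset in an ellipsoid of volume at most $\tau$.

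At a centre $y\notin X$ we supply a violated inequality. At a centre $y\in X$ we perform the search above and supply $s$, which can be taken to be a row of $J_f(z)$; we stop if $s=0$. Each new $x$ is a dyadic combination, of polynomial length, of the previous $x$ and a dyadic centre. Hence all numbers keep polynomial length.

If the final $x$ were not $\varepsilon$-efficient, all cuts would be valid for some set $X_w$, whose volume exceeds $\tau$. ∎

The classical example of [19], smoothed in the spirit of [13], shows that bound i) is optimal up to a constant among deterministic methods when $n\ge\kappa^2$.

**Example 1.** Let $X$ be the unit ball, $L=R=1$, and $N<\kappa^2\le n$. When a method makes its $t$-th query $x_t$, choose $d_t$ minimizing $d^Tx_t$ among the signed coordinate vectors whose coordinate has not yet been used. Put $f=\varphi e$, where $\eta>0$ is fixed in advance and
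$$\varphi(x)=\eta\,\nu\big(d_t^Tx/\eta+3t:\ 1\le t\le N\big).$$
This function is smooth, concave and $1$-Lipschitz. Near $x_t$ the arguments of index greater than $t$ can be deleted, so the answers are well defined. We have $\varphi(x_t)\le3N\eta$, while $\max_X\varphi\ge N^{-1/2}>\varepsilon$. For small $\eta$, none of the $N$ queries is $\varepsilon$-efficient.

## 4 Pseudoconcavity and the Efficient Frontier

In the scalar case an $\varepsilon$-efficient point is already an $\varepsilon$-frontier. In the vector case pseudoconcavity alone gives no control of the frontier.

**Example 2.** Let $C=\Re^2_+$ and let $\varphi$ be any differentiable $L$-Lipschitz function. Then $f=(\varphi,-\varphi)$ is pseudoconcave, because $f(y)\succ f(x)$ never occurs. An $\varepsilon$-frontier contains a global $\varepsilon$-maximizer of $\varphi$, so its cost has no dimension-free bound [19].

In this example every point is critical, which is the situation that nondegeneracy excludes. Nondegeneracy holds whenever $J_f$ has rank $m$ almost everywhere, for instance when $f$ is analytic and $J_f$ has rank $m$ at one point.

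It also holds if $n\ge m$, $f$ and $C$ are semialgebraic, and $f$ is $(C,\mathrm{Int}(C))$-pseudoconcave. Indeed, distinct critical points then have incomparable values, so $f$ induces a continuous injection of the critical set into $\Re^m/\Re e$. By invariance of domain this set has no interior, and being semialgebraic it is null.

For nondegenerate functions, Theorem 2 shows that a point which is not yet covered can be approached along the row space of the Jacobian. This space has dimension at most $m$, so we can try essentially all of its directions. A similar exhaustive guessing of a short sequence of steps is used for clustering in [2].

**Theorem 5.** *There is a randomized method which, for every nondegenerate pseudoconcave $f$, returns an $\varepsilon$-frontier with probability one and makes at most $3^{m\lceil16\kappa^2\rceil}$ queries.*

*Proof.* Put $h=\rho/4$ and $N=\lceil16\kappa^2\rceil$. We grow a tree of points of $X$ with root $x_0$. At a node $y$ of depth less than $N$, draw $\tilde y$ uniformly from the open ball with centre $y$ and radius $h$, and query both $y$ and $\tilde y$.

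Let $V$ be the row space of $J_f(\tilde y)$. Let $\Sigma$ be a maximal set of unit vectors of $V$ at mutual distances at least $1$. Comparing volumes gives $|\Sigma|\le3^m$. By maximality, every unit vector of $V$ has inner product at least $1/2$ with some element of $\Sigma$. The children of $y$ are the points $\Pi_X(y+hs)$, $s\in\Sigma$.

The output $S$ is the set of nodes of depth less than $N$. The number of queries is at most $2(3^{mN}-1)/(3^m-1)\le3^{mN}$. With probability one all the points $\tilde y$ are noncritical, and we assume this from now on.

Fix $w\in X$ and a node $y\in S$ with $f(w)\not\preceq f(y)+\varepsilon e$. Let $\pi$ be the orthogonal projection of $w-\tilde y$ onto $V$. If $\|\pi\|\le3h$, then $w-\pi\in A$ and $J_f(\tilde y)(w-\pi-\tilde y)=0$. Theorem 2 would then give
$$f(w)\preceq f(w-\pi)+3Lhe\preceq f(\tilde y)+3Lhe\preceq f(y)+\varepsilon e .$$
Hence $\|\pi\|>3h$, and the projection of $w-y$ onto $V$ has norm greater than $2h$. Some $s\in\Sigma$ therefore satisfies $s^T(w-y)>h$. As in (1), the corresponding child $y'$ satisfies $\|y'-w\|^2<\|y-w\|^2-h^2$.

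If no point of $S$ covered $w$, we could repeat this step $N$ times from the root. This contradicts $\|x_0-w\|^2\le R^2\le Nh^2$. ∎

**Corollary 2.** *Let $f$ be nondegenerate and pseudoconcave, and let $S$ be the output of this method. With probability one,*
$$\max_{x\in S}\psi(f(x))\ge\sup_{x\in X}\psi(f(x))-\varepsilon$$
*simultaneously for all $\preceq$-nondecreasing functions $\psi:\Re^m\to\Re$ such that $\psi(z+te)\le\psi(z)+t$ for $t\ge0$.*

Thus all these scalar problems, which may have many local maxima, can be solved globally at a cost independent of $n$.

With two criteria no branching is needed. The first statement below is akin to the result of [6] that, for continuous bicriteria functions, $(C,C)$-quasiconcavity coincides with Luc's quasiconcavity. Every cone in the plane satisfying our assumptions reduces to $\Re^2_+$ by a linear change of coordinates.

**Theorem 6.** *Let $C=\Re^2_+$ and let $f$ be nondegenerate and pseudoconcave. Then $f_1$ and $f_2$ are quasiconcave, and a randomized method finds an $\varepsilon$-frontier, with probability one, using $O(\kappa^4)$ queries.*

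*Proof.* Suppose that $f_1$, say, is not quasiconcave. Then there is a segment $x(t)$, $0\le t\le1$, along which $\phi(t)=f(x(t))$ satisfies $\min\phi_1<\min\{\phi_1(0),\phi_1(1)\}$. By Fubini's theorem, after a small translation we may assume that $x(t)$ is noncritical for almost every $t$.

Let $E$ be the set of $t$ such that $x(t)$ is critical or $\phi_1'(t)=0$. Since $\phi_1$ is Lipschitz, the measure of $\phi_1(E)$ is at most $\int_E|\phi_1'|=0$. Choose a level outside $\phi_1(E)$, strictly between $\min\phi_1$ and $\min\{\phi_1(0),\phi_1(1)\}$. Let $a<b$ be the first and last times at which $\phi_1$ attains it. Then $\phi_1'(a)<0<\phi_1'(b)$.

The vectors $\phi(a)$ and $\phi(b)$ have the same first component, so they are comparable. Reversing the segment if necessary, assume $\phi(b)\succeq\phi(a)$. Since $x(b)$ is noncritical, it is a limit of points $w$ with $f(w)\succ\phi(b)$. These points satisfy $J_f(x(a))(w-x(a))\succ0$. In the limit $\phi'(a)\succeq0$, a contradiction.

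For the method, take $h$ and $N$ as in Theorem 5. Consider the $O(\kappa^2)$ targets $z\in f(x_0)+\frac\varepsilon4\mathbb Z^2$ with $|z_i-f_i(x_0)|\le LR+\varepsilon/4$. For each target start from $y=x_0$ and repeat the following at most $N$ times.

- Add $y$ to the output, draw $\tilde y$ as before, and query both points.
- Stop if $f(\tilde y)\succeq z-\frac\varepsilon2e$.
- Otherwise choose $i$ with $f_i(\tilde y)<z_i-\varepsilon/2$, and replace $y$ by $\Pi_X(y+hs)$, where $s=\nabla f_i(\tilde y)/\|\nabla f_i(\tilde y)\|$.

With probability one, none of these gradients vanishes.

Given $w\in X$, choose a target with $z\preceq f(w)\preceq z+\frac\varepsilon4e$. At a step which does not stop, $f_i(w-2hs)>f_i(\tilde y)$. Quasiconcavity gives $s^T(w-\tilde y)\ge2h$, hence $s^T(w-y)>h$. By (1) this cannot happen $N$ times. So the run stops, at a point $y$ with $f(y)\succeq z-\frac{3\varepsilon}4e\succeq f(w)-\varepsilon e$. ∎

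## 5 Pseudoconcavity and Multimodality

A local maximum of a scalar pseudoconcave function is global. We now show that, with three criteria, the first one can have a great many peaks whose heights can be raised independently.

We number the nodes of the complete binary tree of depth $T\ge1$ by $1,\dots,2^{T+1}-1$. The root is $1$, the children of $j$ are $2j$ and $2j+1$, and the leaves are the nodes $\ell\ge2^T$. We write $j'$ for the sibling of $j$, and $D(j)$ for the set consisting of $j$ and its descendants. Two nodes $i,j$ are *unrelated* if $i\notin D(j)$ and $j\notin D(i)$.

In this section $C=\Re^3_+$, and $A$ is an open ball of radius $R_A$ centred at the origin.

**Definition 4.** A *separated tree* of depth $T$ consists of closed balls $B_\ell\subset A$, one for each leaf, with centres $a_\ell$ and common radius $r>0$, and of affine functions $h_j$, $j\ge2$, such that:

i) $h_j>0$ on $B_\ell$ whenever $\ell\in D(j)$;

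ii) $h_i+h_j<0$ on all the balls whenever $i$ and $j$ are unrelated.

Note that the balls are then pairwise disjoint. A *bump* on $B_\ell$ is a $C^\infty$ function on $\Re^n$ which is a nonincreasing function of $\|x-a_\ell\|$ and vanishes outside $B_\ell$.

**Theorem 7.** *For every separated tree there is a $C^\infty$ map $\Phi:\Re^n\to\Re^3$ with the following property. For every $\delta>0$ and every choice of bumps $\beta_\ell$ on the balls $B_\ell$, some or all of which may be zero, the function*
$$f=\delta\,\Phi+\Big(\sum_\ell\beta_\ell,\,0,\,0\Big) \tag{2}$$
*is $(C,\mathrm{Int}(C))$-pseudoconcave on $A$. If the $h_j$ do not depend on the last coordinate, and this coordinate vanishes at every $a_\ell$, then $f$ is also nondegenerate.*

The idea is as follows. At each node, the first two criteria distinguish the two children. Inside the region of one child, one of these two criteria repeats the information carried by the third. It can therefore be overwritten, and both criteria are available again for the next branching.

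### Auxiliary functions

Multiplying the $h_j$ by a common positive constant, we may assume that i) and ii) of Definition 4 hold in the form $h_j\ge20$ and $h_i+h_j\le-20$. Put
$$g_j=h_j+\|x\|^2/R_A^2,\qquad k_j=h_j-\|x\|^2/R_A^2-2 .$$
Choose $M\ge10$ such that $|g_j|,|k_j|\le M$ on $A$ for all $j$. With $\lambda_j=(10M)^j$, define
$$v=\mu(\lambda_ig_i:\ i\ge2),\qquad v_j=\mu(\lambda_ig_i:\ i\in D(j)),\qquad c_j=\lambda_j-v_j\qquad(j\ge2).$$
Choose $K>10M$ such that $|k_j|,|c_j|\le K/2-2$ on $A$ for all $j$. Going down the tree, define
$$u_1=\nu(-g_i-g_j:\ i,j\text{ unrelated}),\qquad w_j=K(u_j-3),$$
$$u_i=\nu(w_j,\,k_i,\,c_{i'})\quad\text{for each child $i$ of $j$.}$$
All these functions are smooth. The function $v$ is strictly convex, and $k_j,c_j,u_j,w_j$ are strictly concave. We shall repeatedly use the fact that a smooth strictly concave function $u$ satisfies
$$y\ne x,\quad u(y)\ge u(x)\quad\Longrightarrow\quad\nabla u(x)^T(y-x)>0. \tag{3}$$

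**Lemma 1.** *Let $i$ be a child of $j$. At every point of $A$:*

i) *if $u_i>0$, then $u_j>3$, $k_i>0$, $c_{i'}>0$ and $u_1>0$;*

ii) *if $u_1>0$ and $c_i<0$, then $c_i=\lambda_i-v$;*

iii) *if $u_i>0$, then $u_{i'}=c_i=\lambda_i-v\le-10M$;*

iv) *$|u_i-u_{i'}|\le K-4$; moreover $u_i=w_j$ if $u_j\le2$, and $u_i>-K$ if $u_j>2$.*

*In addition:*

v) *for every node $j$ and every leaf $\ell\in D(j)$, we have $u_j\ge16$ on $B_\ell$.*

*Proof.* i) The first three inequalities hold because $\nu\le\min$. The last follows by iterating the first.

ii) Since $v_i>\lambda_i$, some $s\in D(i)$ has $\lambda_sg_s>\lambda_i-1$. A node $t$ unrelated to $i$ is unrelated to $s$, so $u_1>0$ gives $g_t<0$. A proper ancestor $t\ge2$ of $i$ has $\lambda_tg_t\le\lambda_i/10$. Thus all arguments of $v$ with index outside $D(i)$ can be deleted, and $v=v_i$.

iii) From $k_i>0$ we get $g_i>2$, so $c_i\le-\lambda_i\le-10M$. The other two arguments of $u_{i'}$ satisfy $w_j>0$ and $k_{i'}\ge-M$, so they can be deleted. Now apply i) and ii).

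iv) Corresponding arguments of $u_i$ and $u_{i'}$ differ by at most $K-4$, which gives the first claim. If $w_j\le-K/2$, the other two arguments can be deleted and $u_i=w_j$. If $w_j>-K/2$, then $u_i\ge-K/2-1>-K$. Since $u_j\le2$ means $w_j\le-K$, both remaining claims follow.

v) On $B_\ell$ the arguments of $u_1$ are at least $18$, so $u_1\ge17$. Suppose that $u_j\ge16$ on $B_\ell$, and let $i$ be the child of $j$ with $\ell\in D(i)$. On $B_\ell$ we have $w_j\ge13K$ and $k_i\ge17$. Every $t\in D(i')$ is unrelated to $\ell$, so $g_t<0$ there, and $c_{i'}\ge\lambda_{i'}-1$. Hence $u_i\ge16$. ∎

### The first two criteria

Choose a smooth function $\theta:\Re\to\Re$ such that
$$\theta'>0,\qquad\theta(t)=t-K\ \text{ for }t\le0,\qquad\theta(1)=-4M,\qquad\theta<-3M .$$
Going up the tree, we define maps $F_j=(F_j^1,F_j^2)$ with values in $\Re^2$. For a leaf $\ell$, put
$$F_\ell^1=F_\ell^2=\nu(u_\ell,b_\ell),\qquad b_\ell(x)=6-\|x-a_\ell\|^2/(2R_A)^2 .$$
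Note that $5\le b_\ell\le6$ on $A$. For any other node $j$, write $P=F_{2j}$ and $Q=F_{2j+1}$, and put
$$G=\Big(\mu\big(P^1,\theta(Q^1)\big),\ \mu\big(Q^2,\theta(P^2)\big)\Big),\qquad F_j=(3,3)+G/K .$$
In the next lemma, inequalities in $\Re^2$ are componentwise.

**Lemma 2.** *For every node $j$ and all $x,y\in A$:*

i) *if $u_j(x)\le2$, both components of $F_j(x)$ equal $u_j(x)$; otherwise both exceed $2$;*

ii) *if $y\ne x$, $F_j(y)\ge F_j(x)$ and $v(y)\le v(x)$, then $J_{F_j}(x)(y-x)>0$;*

iii) *if $y\in B_\ell$ with $\ell\in D(j)$, $F_j^2(y)\ge F_j^2(x)$ and $v(y)\le v(x)$, then $F_j^1(y)\ge F_j^1(x)$;*

iv) *if $x\in B_\ell$ with $\ell\in D(j)$, then $\nabla F_j^1(x)$ is a positive multiple of $a_\ell-x$.*

*Proof.* Let first $j=\ell$ be a leaf. The function $\nu(u_\ell,b_\ell)$ equals $u_\ell$ where $u_\ell\le3$ and is at least $3$ elsewhere in $A$, which gives i). It is strictly concave, so ii) follows from (3). Statement iii) is trivial. By Lemma 1 v), the function equals $b_\ell$ near $B_\ell$, which gives iv).

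Now assume the lemma for the children of $j$, and put $p=u_{2j}$, $q=u_{2j+1}$. From i) for the children and Lemma 1 iii), iv) we obtain
$$G=(p,q)\quad\text{near every point where $p\le0$ and $q\le0$}, \tag{4}$$
$$G^1=P^1,\qquad G^2=\mu(q,\theta(P^2))\le1-3M\quad\text{where }p>0, \tag{5}$$
$$G=(P^1,\theta(P^2))\quad\text{where }p>1. \tag{6}$$
For (4), note that at such a point $\theta(q)=q-K\le p-4$, and likewise $\theta(p)\le q-4$. For (5) and (6), note that $q\le-10M$, and that $\theta(P^2)>-4M$ when $p>1$.

The mirror images of (5) and (6) hold where $q>0$ and $q>1$ respectively, with the roles of the two children and of the two components exchanged. In particular,
$$G^1>0\iff p>0,\qquad G^1>1\iff p>1. \tag{7}$$

*Proof of* i). If $u_j\le2$, then $p=q=w_j<0$, and (4) gives $F_j=(u_j,u_j)$. If $u_j>2$, then $G^1\ge P^1\ge\min\{p,2\}>-K$, and likewise $G^2>-K$.

*Proof of* ii). Suppose $u_j(x)<2$. By i), $F_j=(u_j,u_j)$ near $x$ and $u_j(y)\ge u_j(x)$, so (3) applies.

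We may therefore assume $u_j(x)\ge2$, which implies $u_1(x)>0$. We know that $G(y)\ge G(x)$, and must show that $J_G(x)(y-x)>0$. By symmetry, three cases suffice.

*Case 1: $p(x)>1$.* By (7), $p(y)>1$. So (6) holds at $y$ and near $x$, and $P(y)\ge P(x)$. The claim follows from ii) for the node $2j$ and from $\theta'>0$.

*Case 2: $0<p(x)\le1$.* By (7), $p(y)>0$. By (5), $P^1(y)\ge P^1(x)=p(x)$, so $p(y)\ge p(x)$. By Lemma 1 iii),
$$q(y)=\lambda_{2j}-v(y)\ge\lambda_{2j}-v(x)=q(x).$$
Thus (3) applies to both $p$ and $q$. Near $x$ we have $G=(p,\mu(q,\theta(p)))$, and the chain rule gives the claim.

*Case 3: $p(x)\le0$ and $q(x)\le0$.* By (4), we must show that $p$ and $q$ have positive derivatives at $x$ in the direction $y-x$. If $p(y)\le0$ and $q(y)\le0$, this follows from (4) and (3). Otherwise, by symmetry, let $p(y)>0$. Then (3) applies to $p$, and (5) gives
$$q(x)\le G^2(y)\le1-3M .$$
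Recall that $q=\nu(w_j,k_{2j+1},c_{2j})$. The least of these three arguments at $x$ is at most $2-3M$. Hence $\nabla q(x)$ is a convex combination of the gradients of those arguments whose value at $x$ is below $4-3M<-M$. We examine each argument.

- The argument $k_{2j+1}$ is not among them, since $k_{2j+1}\ge-M$.
- If $w_j$ is among them, then $w_j(x)<0<w_j(y)$, by Lemma 1 i).
- If $c_{2j}$ is among them, Lemma 1 ii) and iii) give $c_{2j}(x)=\lambda_{2j}-v(x)\le\lambda_{2j}-v(y)=c_{2j}(y)$.

So (3) applies to every argument that occurs, and $\nabla q(x)^T(y-x)>0$.

*Proof of* iii). Let first $\ell\in D(2j)$. Then $p(y)\ge16$ and $G^1(y)>1$. If $p(x)\le1$, then $G^1(x)\le1$ by (7). If $p(x)>1$, the claim follows from (6) and iii) for the node $2j$.

Let now $\ell\in D(2j+1)$. Then $q(y)\ge16$ and $G^1(y)=\theta(Q^1(y))>-4M$. If $q(x)>1$, use the mirror image of (6) and iii) for the node $2j+1$. If $u_j(x)\le2$, then $F_j^1(x)\le2<F_j^1(y)$ by i).

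There remains the case $q(x)\le1$, $u_j(x)>2$. Since $v(x)\ge v(y)\ge20\lambda_\ell$, some node $s$ satisfies
$$\lambda_sg_s(x)>2\lambda_\ell .$$
For $s<\ell$ we would have $\lambda_sg_s\le\lambda_\ell/10$. So $s\ge\ell$, and $s$ is a leaf.

We claim that $s\in D(j)$. Otherwise $s\in D(i')$ for some $i\ge2$ with $j\in D(i)$. The node $i'$ is not a leaf, so $i'<\ell$ and $c_{i'}(x)<\lambda_{i'}-2\lambda_\ell<0$. But Lemma 1 i), applied along the path from $j$ up to $i$, gives $c_{i'}(x)>0$. This proves the claim.

The leaves of $D(2j)$ precede those of $D(2j+1)$, so $s\in D(2j+1)$. Therefore
$$p(x)\le c_{2j+1}(x)<\lambda_{2j+1}-2\lambda_\ell\le-10M,$$
and
$$G^1(x)=\mu\big(p(x),\theta(q(x))\big)\le\mu(-10M,-4M)=-4M<G^1(y).$$

*Proof of* iv). Near $B_\ell$ we have $G^1=P^1$ if $\ell\in D(2j)$, and $G^1=\theta(Q^1)$ if $\ell\in D(2j+1)$. So iv) is inherited from the child. ∎

*Proof of Theorem 7.* Put $\Phi=(F_1^1,F_1^2,-v)$ and $\beta=\sum_\ell\beta_\ell$. Let $x\ne y$ be points of $A$ with $f(y)\succeq f(x)$. Then $F_1^2(y)\ge F_1^2(x)$ and $v(y)\le v(x)$.

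We also have $F_1^1(y)\ge F_1^1(x)$. If $y$ lies in none of the balls, this follows from $\beta(y)=0\le\beta(x)$. If $y$ lies in one of them, it follows from Lemma 2 iii).

Now Lemma 2 ii), together with (3) for $-v$, gives $J_\Phi(x)(y-x)\succ0$. By Lemma 2 iv), $\nabla\beta(x)$ is a nonnegative multiple of $\nabla F_1^1(x)$ on the balls, and it vanishes elsewhere. Hence $J_f(x)(y-x)\succ0$.

Under the additional hypothesis, $f$ is even in the last coordinate. If this coordinate of $x$ is nonzero, the mirror image $y\ne x$ of $x$ satisfies $f(y)=f(x)$. So $J_f(x)(y-x)\succ0$, and $x$ is noncritical. ∎

## 6 The Lower Bound for Three or More Criteria

To match Theorem 5 we need a separated tree of depth $T$ whose balls have constant radius and lie at distance $O(\sqrt T)$ from the origin. Schulman's tree codes [22] provide one in dimension $O(T)$. The first part of the next proof is his existence argument, recalled for completeness.

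**Lemma 3.** *Let $n\ge67T+1$ and $R_A>2\sqrt T$. There is a separated tree of depth $T$ in $\Re^n$ with $r=1/20$ and $\|a_\ell\|=\sqrt T$ which satisfies the additional hypothesis of Theorem 7.*

*Proof.* Choose $\gamma_0,\dots,\gamma_{T-1}$ independently and uniformly in the field $\mathbb Z/67$. Give the node reached by the binary choices $\sigma_1,\dots,\sigma_t\in\{0,1\}$ the label $\sum_{i\le t}\sigma_i\gamma_{t-i}$.

Consider two nodes of equal depth whose last common ancestor is $d\ge1$ levels above them. The differences of the last $d$ labels on their paths are an invertible triangular linear function of $\gamma_0,\dots,\gamma_{d-1}$. So at least $d/2$ of these differences vanish with probability at most $2^d67^{-d/2}$. The linear function depends only on the difference of the last $d$ binary choices, which has $3^{d-1}$ possible values up to sign. Since
$$\sum_{d\ge1}3^{d-1}\,2^d\,67^{-d/2}<1,$$
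we can fix labels such that, for every such pair, at least $d/2$ of the last $d$ labels differ.

Divide the first $67T$ coordinates into $T$ blocks, each indexed by $\mathbb Z/67$. For a node $j$ of depth $t$ and $1\le i\le t$, let $e_{j,i}$ be the coordinate vector in block $i$ which corresponds to the label at depth $i$ on the path to $j$. Put
$$a_\ell=\sum_{i=1}^Te_{\ell,i},\qquad h_j(x)=\frac18-\sum_{i=1}^t\frac{1-e_{j,i}^Tx}{t-i+1}.$$

If $\ell\in D(j)$, then $h_j(a_\ell)=1/8$. Otherwise compare $j$ with the node of depth $t$ on the path to $\ell$. At least $d/2$ terms of the sum are at least $1/d$, and the others are nonnegative, so $h_j(a_\ell)\le-3/8$.

Also $\|\nabla h_j\|^2\le\sum_{i\ge1}i^{-2}<4$, so $|h_j-h_j(a_\ell)|<1/10$ on $B_\ell$. This gives condition i) of Definition 4. Two unrelated nodes cannot both lie on the path to $\ell$, so on $B_\ell$ the sum of their functions is less than $1/8-3/8+2/10<0$. This gives condition ii). ∎

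**Theorem 8.** *Let $C=\Re^m_+$ with $m\ge3$, let $X$ be a Euclidean ball of radius $R$ in $\Re^n$, and let $A$ be the concentric open ball of radius $2R$. Suppose that*
$$T=\Big\lfloor\min\Big\{\frac{n-1}{67},\ \Big(\frac{\kappa}{160}\Big)^2\Big\}\Big\rfloor\ge1 .$$
*Consider a possibly randomized method which makes at most $N$ queries. Suppose that, for every $C^\infty$, nondegenerate, $(C,\mathrm{Int}(C))$-pseudoconcave function on $A$ with $L$-Lipschitz components, it finds with probability at least $1/2$ a point $x\in X$ with*
$$f_1(x)\ge\max_Xf_1-\varepsilon .$$
*Then $N\ge2^{T-1}$. The same bound holds for finding an $\varepsilon$-frontier, and it remains valid if a query returns the derivatives of all orders.*

*Proof.* After translating and rescaling, we may assume that $X$ is centred at the origin, $L=1$ and $\varepsilon=1/80$. Then $R=\kappa/80\ge2\sqrt T$. Take the separated tree of Lemma 3. Its balls lie in $X$, and $\varepsilon=r/4$.

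On each $B_\ell$ choose a $\frac34$-Lipschitz bump $\beta_\ell$ with $\beta_\ell(a_\ell)=r/2$. Choose $\delta$ so small that, on $A$, the components of $\delta\Phi$ are $\frac14$-Lipschitz and at most $r/(16m)$ in absolute value. Put
$$f^0=\delta\Phi,\qquad f^\ell=\delta\Phi+(\beta_\ell,0,0),$$
repeating the third component if $m>3$. By Theorem 7, all these functions belong to the stated class.

Outside $B_\ell$ we have $f^\ell=f^0$. Moreover $f_1^\ell(a_\ell)$ exceeds every value of $f_1^\ell$ outside $B_\ell$ by at least $r/2-r/(8m)>\varepsilon$. Since the output must be queried, the method can succeed on $f^\ell$ only if it queries a point of $B_\ell$.

Fix the random choices of the method. Its runs on $f^\ell$ and on $f^0$ coincide up to the first query in $B_\ell$. The run on $f^0$ visits at most $N$ of the disjoint balls, so the method succeeds for at most $N$ of the $2^T$ leaves. Averaging over the random choices gives $N\ge2^{T-1}$.

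Finally, every $\varepsilon$-frontier contains a point $x$ with $f_1(x)\ge\max_Xf_1-\varepsilon$. ∎

Theorems 5 and 8 together give the order of the exponent.

**Corollary 3.** *Fix $m\ge3$ and $C=\Re^m_+$. As $\kappa\to\infty$, uniformly in $n\ge\kappa^2$, the worst case cost of finding an $\varepsilon$-frontier by a randomized method, with probability at least $1/2$, is $2^{\Theta(\kappa^2)}$ on the class of nondegenerate $(C^*,\mathrm{Int}(C))$-pseudoconcave functions. This holds for every $C^*$.*

Note that, by Theorem 6, three is the least number of criteria for which this can happen.

## 7 Further Results

The usual way to obtain an efficient point is to solve a scalarized problem. For pseudoconcave vector functions this can be exponentially more expensive than the direct method of Theorem 4.

**Corollary 4.** *In the setting of Theorem 8, at least $2^{T-1}$ queries are needed for each of the following tasks:*

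i) *maximizing $\alpha^Tf$ over $X$ within $\varepsilon/m$, for any given weights $\alpha\ge0$ with $\sum_i\alpha_i=1$;*

ii) *maximizing $\min_i(f_i-z_i)$ over $X$ within $\varepsilon$, for any given $z\in\Re^m$;*

iii) *maximizing $f_1$ over $X$ within $\varepsilon$, subject to given bounds $f_i\ge z_i$, $i\ge2$.*

*Proof.* For i), permute the criteria so that $\alpha_1\ge1/m$. Then $\alpha^Tf^\ell(a_\ell)$ exceeds every value of $\alpha^Tf^\ell$ outside $B_\ell$ by at least $r/(2m)-r/(8m)>\varepsilon/m$, and the proof of Theorem 8 applies.

For ii) and iii), add one large constant to the components $2,\dots,m$ of $f^0$ and of every $f^\ell$. The functions remain in the class, and both tasks reduce to maximizing $f_1$. ∎

Three questions are not settled here.

i) The exponent in Theorem 5 is linear in $m$, and we do not know the exact dependence on $m$.

ii) Theorem 8 is proved only for the Paretian cone.

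iii) Bound ii) of Theorem 4 exceeds the scalar bound $O(n\log\kappa)$ by a factor $\log\kappa$, and we do not know whether this factor is necessary.
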